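\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Pooled Disagreement Is a Near-Optimal Conservative Penalty\\
for Model-Based Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe model-based learner must decide from a learned model which policies meet a cost limit in the real environment. Ma et al.\ (2022) do this by charging each state-action pair a penalty of order $\sqrt{|\mc S|/n}$, and later refinements keep the factor $\sqrt{|\mc S|}$. We determine how small a valid penalty can be. Our penalty measures the disagreement between two half-sample models \emph{after} averaging their predictions over the policy's occupancy, and planning with it remains a linear program. With high probability, every policy it accepts, at any time during training, is feasible. For every tabular MDP and every policy, it is at most twice the smallest cost-independent penalty that an oracle knowing the true dynamics could use, plus a term in which $|\mc S|$ appears only inside a logarithm. The factor two becomes one at the price of a term of order $1/n$. For nonnegative costs we give a second penalty, which has the optimal dependence on the horizon and is safe however its scale is tuned. Finally, we show that pooling is necessary: on a simple family of MDPs, every penalty that is additive over state-action pairs needs a safety margin $\widetilde\Omega(\sqrt{|\mc S|})$ times ours.
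\end{abstract}

\section{Introduction}

An agent that plans in a learned model can satisfy a safety constraint in simulation and still break it on deployment. The usual remedy is to inflate the predicted cost. The size of the inflation matters, because any excess rules out policies that are in fact safe.

The Conservative and Adaptive Penalty (CAP) of \citet{ma} adds to the cost of each pair $(s,a)$ a multiple of
\begin{equation}\label{eq:cap}
u(s,a)=\sqrt{\frac{|\mc S|}{8n(s,a)}\ln\frac{4|\mc S||\mc A|}{\delta}},
\end{equation}
where $n(s,a)$ is a visit count. Their main theorem states that, with probability $1-\delta$, every policy meeting the inflated constraint in the model is feasible in the environment. They find \eqref{eq:cap} too conservative to use, and replace it by heuristics with a tuned scale, one of which is ensemble disagreement. The theorem does not cover these replacements. This leaves a basic question: \emph{what is the smallest penalty for which the guarantee holds, and can it be computed from data?}

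We answer it by changing the order of two operations. An additive penalty measures the model error at each pair and then averages over the pairs that a policy visits. We average first and measure afterwards, so that errors at different pairs can cancel. We call this \emph{pooling}. The difficulty is that the policy is chosen after seeing the data, and may be chosen to defeat the cancellation. We show that the pooled disagreement between two halves of the data tracks the pooled error from above and below, for all policies at once. Our contributions are:
\begin{itemize}
\item a penalty that guarantees feasibility at all times and, on every instance, is within a factor two of the smallest valid penalty, up to an additive term logarithmic in $|\mc S|$ (Theorem~\ref{thm:main});
\item a horizon-optimal penalty for nonnegative costs that pays for each successor state once, and is valid for all values of its scale simultaneously (Theorem~\ref{thm:adaptive});
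\item a lower bound showing that no additive penalty can match it, even one designed with knowledge of the true dynamics and cost (Theorem~\ref{thm:sep}).
\end{itemize}

\section{Related Work}

\paragraph{Safe RL}
Additive cost penalties underlie the zero-violation algorithms of \citet{liu21}, \citet{bura} and \citet{yu24}. The sharpest such penalty we know is that of \citet[Theorem~1]{yu24}, which saves the square root of the horizon and retains $\sqrt{|\mc S|}$. Section~\ref{sec:adaptive} compares it with ours. \citet{zuo} bound a candidate policy's cost over a confidence set of models and obtain regret that is optimal in the safety margins. \citet{vaswani} and \citet{liu26} obtain near-optimal sample complexity for one returned policy. The guarantee studied here concerns the whole feasible set of a program, so it holds whichever reward or planner is used with it.

\paragraph{Pessimism and Model Error}
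Evaluating all policies to a common accuracy costs a factor $\sqrt{|\mc S|}$ in the worst case \citep{yin}. Our penalty detects which policies have to pay it. The idea that pessimism need not be pointwise is established in offline RL \citep{xie,zanette}, and \citet{ozdaglar} constrain an aggregated flow residual in a linear program. Ensemble disagreement is a common measure of model uncertainty in practice \citep{kidambi,sekar}. We know of no earlier result showing that a computable penalty matches the realized model error for all policies simultaneously.

\paragraph{Empirical Error Bounds}
Comparing two halves of a sample is the maximal discrepancy method of \citet{bbl}. For a single discrete distribution, \citet{ckw} give empirical upper and lower bounds on the total variation error whose leading terms differ by a factor $4\sqrt2$. Theorem~\ref{thm:main} is a bound of this type that holds uniformly over all mixtures of many distributions. Its proof combines Poissonization with the contraction argument that \citet{pv} use for Gaussian matrices. Theorem~\ref{thm:adaptive} uses offset symmetrization \citep{lrs} and the total variance argument \citep{azar}. Bonuses proportional to $1/n$ appear in \citet{menard}.

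\section{Preliminaries}

Consider a finite constrained MDP $(\mc S,\mc A,T,r,c,\gamma,\mu_0)$ with known cost $c$, cost limit $C$ and effective horizon $H=1/(1-\gamma)$. Let $\mc Z\subseteq\mc S\times\mc A$ be the set of available pairs. We write $i=(s,a)$ for a pair, $x$ for a successor state, $e_x$ for the point mass at $x$, and $T_if=\sum_xT_i(x)f(x)$.

A stationary policy $\pi$ has discounted cost-to-go $V_c^\pi$ and cost $J_c(\pi)=\mu_0V_c^\pi$. It is \emph{feasible} if $J_c(\pi)\le C$. In a model $\hat T$, its normalized occupancy $\hat\rho^\pi$ solves
\begin{equation}\label{eq:flow}
\rho\ge0,\qquad \sum_a\rho_{(s,a)}=(1-\gamma)\mu_0(s)+\gamma\sum_i\rho_i\hat T_i(s)\quad\text{for all }s,
\end{equation}
and its cost is $\hat J_c(\pi)=H\ip{\hat\rho^\pi}{c}$. Conversely, every solution $\rho$ of \eqref{eq:flow} equals $\hat\rho^\pi$ for the policy $\pi(a\mid s)\propto\rho_{(s,a)}$ \citep{altman}.

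We represent the data in the standard way. The variables $X_{i,j}\sim T_i$, for $i\in\mc Z$ and $j\ge1$, are independent, and the $j$th visit to $i$ reveals $X_{i,j}$. A dataset is then specified by its count vector $n=(n_i)$. \emph{A statement that holds for all count vectors simultaneously holds at all times, under any adaptive method of collecting data.} The model is $\hat T_i=n_i^{-1}\sum_{j\le n_i}e_{X_{i,j}}$, or an arbitrary distribution if $n_i=0$. For $\delta\in(0,1)$, put
\[
\ell(k)=\ln\frac{|\mc Z|(k+2)^2}{\delta},\qquad \ell_i=\ell(n_i),\qquad \mc K=\{i:n_i\ge49\ell_i\}.
\]
We call the pairs in $\mc K$ \emph{known}.

\section{PCAP: Pooled Conservative and Adaptive Penalty}

We first identify the smallest valid penalty, which depends on $T$, and show how to estimate it. We then treat nonnegative costs and adaptive scales. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Pooled Cost Penalty}

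We work under the assumption of the tabular theorem of \citet{ma}.

\begin{assumption}\label{ass}
There is a known $\beta>0$ such that $\|V_c^\pi\|_\infty\le\beta$ for every policy $\pi$.
\end{assumption}

A penalty is a function $\Psi$ of the occupancy that does not depend on $c$ or $C$. It defines the program
\begin{equation}\label{eq:lp}
\max_\rho\ \ip{\rho}{r}\quad\text{subject to \eqref{eq:flow} and}\quad \ip{\rho}{c}+\gamma\beta\Psi(\rho)\le(1-\gamma)C.
\end{equation}
Call $\Psi$ \emph{valid} if, for every $C$ and every cost satisfying Assumption~\ref{ass}, each policy whose occupancy meets these constraints is feasible. CAP takes $\Psi(\rho)=\ip{\rho}{u}$.\footnote{The proof in \citet{ma} equates $\sup_{\|f\|_\infty\le1}|T_if-\hat T_if|$ with half of $\|T_i-\hat T_i\|_1$, whereas it equals the full norm. We therefore compare with \eqref{eq:cap} only up to absolute constants.} Define the \emph{pooled error}
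\[
E(\rho)=\Big\|\sum_i\rho_i(T_i-\hat T_i)\Big\|_1 .
\]

\begin{lemma}[Pooled Simulation Lemma]\label{lem:sim}
For every policy $\pi$, with $\rho=\hat\rho^\pi$,
\begin{equation}\label{eq:sim}
(1-\gamma)\big(J_c(\pi)-\hat J_c(\pi)\big)=\gamma\sum_i\rho_i(T_i-\hat T_i)V_c^\pi .
\end{equation}
A penalty $\Psi$ is valid if and only if $\Psi(\hat\rho^\pi)\ge E(\hat\rho^\pi)$ for every $\pi$.
\end{lemma}

Identity \eqref{eq:sim} is the usual telescoping lemma \citep[see][]{mopo}. The second statement makes $E$ the oracle penalty. We estimate it with three observable quantities:
\begin{align*}
D(\rho)&=\Big\|\sum_{i\in\mc K}\frac{\rho_i}{n_i}\sum_{j\le n_i}(-1)^je_{X_{i,j}}\Big\|_1,
\qquad\qquad U(\rho)=\sum_i\rho_i\min\Big\{\frac17,\sqrt{\frac{\ell_i}{n_i}}\Big\},\\
\Gamma(\rho)&=\sum_x\ \max_{i\in\mc K:\ \hat T_i(x)>0}\frac{\rho_i}{n_i}\ +\ \sum_{i\in\mc K}\frac{\rho_i\ell_i}{n_i}\ +\ \sum_{i\notin\mc K}\rho_i ,
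\end{align*}
where an empty maximum is zero. When the counts are even, $D$ is half the $\ell_1$ distance between the pooled predictions of two models, fitted to the odd and the even visits. The term $U$ charges each pair about as much as a confidence interval for one coin. The term $\Gamma$ is of order $1/n$, and charges each observed successor once, however many pairs lead to it. Our penalty is
\[
\Phi=\min\{2D,\ D+20\Gamma\}+15U .
\]

\begin{theorem}[Feasibility Guarantee with a Near-Optimal Penalty]\label{thm:main}
There is an event $\mc E$ of probability at least $1-\delta$ on which, for every count vector and every $\rho\ge0$,
\begin{equation}\label{eq:sandwich}
D(\rho)-15U(\rho)\ \le\ E(\rho)\ \le\ \Phi(\rho).
\end{equation}
On this event the following also hold.
\begin{enumerate}
\item[(a)] \emph{Safety.} The penalty $\Phi$ is valid.
\item[(b)] \emph{Optimality.} For every valid penalty $\Psi$, even one that depends on $T$, and at every $\rho=\hat\rho^\pi$,
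\[
\Phi\le2\Psi+45U\qquad\text{and}\qquad\Phi\le\Psi+30U+20\Gamma .
\]
\item[(c)] \emph{Size.} $\displaystyle\Phi(\rho)\le2\Big(|\mc S|\sum_{i\in\mc K}\rho_i^2/n_i\Big)^{1/2}+25U(\rho)$.
\end{enumerate}
\end{theorem}

Part (c) gives a direct comparison with \eqref{eq:cap}. The factor $\sqrt{|\mc S|}$ now multiplies the $\ell_2$ norm of $(\rho_i/\sqrt{n_i})_i$ in place of its $\ell_1$ norm, and it no longer multiplies a logarithm. If all counts equal $n$ and $\rho$ is spread evenly over $|\mc S|$ pairs, then $\Phi=O(\sqrt{\ell(n)/n})$.

Part (b) says that little more can be gained on any instance. Whenever $U+\Gamma=o(E)$ we have $\Phi=(1+o(1))E$, so even the leading constant is optimal. This includes the worst case $E\asymp\sqrt{|\mc S|/n}$ in the range $\ell(n)\ll|\mc S|\ll n$.

\begin{corollary}[Zero Violations at All Times]\label{cor}
With probability at least $1-\delta$, every solution of \eqref{eq:lp} with $\Psi=\Phi$, in every episode of an arbitrarily long training run, gives a feasible policy.
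\end{corollary}

The proof of the theorem replaces each sample size by a Poisson variable. Both $E$ and $D$ then become sums of independent terms, one for each successor state. Viewed as empirical processes indexed by $\rho$, they stay within $O(U)$ of their means. It remains to compare the two means, which is a one-dimensional problem.

\subsection{Adaptive Cost Penalty}\label{sec:adaptive}

Assumption~\ref{ass} allows costs of either sign. For nonnegative costs, a penalty that also uses the predicted cost can save a further factor $\sqrt H$.

\begin{theorem}[Feasibility Guarantee at Every Scale]\label{thm:adaptive}
On the event $\mc E$, for every count vector, every $c\ge0$ satisfying Assumption~\ref{ass} and every policy $\pi$, with $\rho=\hat\rho^\pi$,
\begin{equation}\label{eq:bern}
(1-\gamma)\big|J_c(\pi)-\hat J_c(\pi)\big|\le5\sqrt{\beta\,\Gamma(\rho)\ip{\rho}{c}}+29\beta\,\Gamma(\rho).
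\end{equation}
In particular, $\pi$ is feasible if there is any $\kappa>0$ for which
\begin{equation}\label{eq:kappa}
(1+1/\kappa)\ip{\rho}{c}+\beta(7\kappa+29)\,\Gamma(\rho)\le(1-\gamma)C .
\end{equation}
\end{theorem}

The scale $\kappa$ can therefore be set by search or by cost feedback without losing the guarantee. For $c\in[0,1]$ and $\beta=H$, the error in $J_c$ is $O(\sqrt{H^3\Gamma}+H^2\Gamma)$. Suppose that the policy uses $k$ pairs and that $\rho_i\le\omega n_i$ for all $i$. Then $\Gamma\le\omega(|\mc S|+49k\max_i\ell_i)$. Charging $|\mc S|/n_i$ at each pair would give $\omega|\mc S|k$, so pooling turns a product into a sum.

\paragraph{Comparison with the Sharpest Additive Penalty}
The proof of Theorem~\ref{thm:adaptive} uses the discount only through the Bellman and flow equations. It applies to episodic problems after putting the time step in the state, leaving occupancies unnormalized, and replacing both $\gamma$ and $1-\gamma$ by $1$. Take $S$ states per step, $A$ actions, horizon $H$, $K$ episodes, $c\in[0,1]$ and $L=\ln(HSAK/\delta)\ge1$. Even if we discard pooling and use only $\Gamma(\rho)\le\sum_i\rho_i(S+49\ell_i)/\max\{1,n_i\}$, the choice $1/\kappa=S\sqrt{HA/K}$ inflates each cost by
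\[
O\bigg(S\sqrt{\frac{HA}{K}}+\frac{\sqrt{HK/A}\,(1+L/S)+H(S+L)}{\max\{1,n_i\}}\bigg).
\]
This is at most a constant times the penalty of \citet[Theorem~1]{yu24}, whose corresponding numerator has order $\sqrt{HK/A}\,L+H^2S^2L^2$. (Their bound covers every model in a confidence set, while ours concerns the empirical model.) Section~\ref{sec:sep} shows how much pooling adds.

Algorithm~\ref{alg} collects the constraints. Both $D$ and $\Gamma$ are convex and piecewise linear, and each needs one auxiliary variable per state. Every program in the algorithm is therefore a linear program of polynomial size. On $\mc E$, every policy it executes is feasible.

\begin{algorithm}[t]
\caption{Safe Model-Based RL with PCAP}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} cost $c$, limit $C$, bound $\beta$, confidence $\delta$, a feasible fallback policy
\FOR{episode $=1,2,\dots$}
\STATE Compute $\hat T$, $D$, $U$ and $\Gamma$ from all data so far
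\STATE Solve \eqref{eq:lp} with $\Psi=2D+15U$ and with $\Psi=D+20\Gamma+15U$
\STATE If $c\ge0$, choose $\kappa>0$ by any rule and maximize $\ip{\rho}{r}$ subject to \eqref{eq:flow} and \eqref{eq:kappa}
\STATE Execute the solution with the highest predicted reward, or the fallback if there is none
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Comparison with Additive Penalties}\label{sec:sep}

Two questions remain. (Q1) Could a better additive penalty do as well as a pooled one? (Q2) Is the dependence of \eqref{eq:bern} on $H$ and $\Gamma$ tight? One family of MDPs answers both.

\paragraph{Environment}
Let $m$ be even and $\gamma\ge1/2$. There are an initial state, $m$ gates and $m$ leaves. The initial state has $m$ actions, one leading to each gate. A gate has a single action, which stays put with probability $\gamma$ and otherwise moves to a uniformly random leaf. Each leaf is absorbing and has two actions, with costs $0$ and $1$. All other costs are zero, and $\beta=H$. Every pair has been sampled $n$ times, and $\ell=\ell(n)$. Let $\pi^\circ$ be the policy that chooses all actions uniformly.

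\begin{theorem}[Necessity of Pooling]\label{thm:sep}
There is an absolute constant $K_0$ such that, if $m\ge K_0\ell$ and $n\ge K_0Hm\ell$, the following hold with probability at least $1-2\delta$.
\begin{enumerate}
\item[(a)] If $C\le J_c(\pi^\circ)+2^{-22}\sqrt{H^3m/n}$, then every linear inequality satisfied by $\hat\rho^{\pi^\circ}$ is also satisfied by $\hat\rho^\pi$ for some infeasible policy $\pi$.
\item[(b)] If $C\ge J_c(\pi^\circ)+146\sqrt{H^3\ell/n}$, then $\hat\rho^{\pi^\circ}$ satisfies \eqref{eq:kappa} with $\kappa=\sqrt{n/(H\ell)}$.
\item[(c)] Some policy has $J_c(\pi)-\hat J_c(\pi)\ge2^{-23}\sqrt{H^3\,\Gamma(\hat\rho^\pi)}$.
\end{enumerate}
\end{theorem}

An additive penalty in the empirical model gives one linear inequality, however it is computed. By (a) and (b), it can safely accept $\pi^\circ$ only with a margin $\Omega(\sqrt{|\mc S|/\ell})$ times ours, so the answer to Q1 is no. Part (c) matches the leading term of \eqref{eq:bern} up to an absolute constant, so the answer to Q2 is yes.

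\section{Conclusion}

The smallest penalty that transfers feasibility from the empirical model to the environment is the pooled model error, and half-sample disagreement estimates it for all policies at once. The instance-wise optimality in Theorem~\ref{thm:main} is relative to cost-independent penalties for the empirical model, and holds up to the stated additive terms. The optimality of Theorem~\ref{thm:adaptive} is in the worst case. We have not optimized the additive constants or run experiments, and we make no claim about regret or continuous state spaces.

\appendix
\section{Proofs}\label{app:proofs}

We prove the results in the order in which they were stated. Besides elementary inequalities, we use two facts from \citet[Theorems 11.6 and 6.12]{blm}.

\emph{Contraction.} Let $\epsilon_x$ be independent fair signs, $B$ a bounded set of vectors containing $0$, and $\psi$ convex and nondecreasing. Then
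$\BE\psi(\sup_{b\in B}\sum_x\epsilon_x|b_x|)\le\BE\psi(\sup_{b\in B}\sum_x\epsilon_xb_x)$.

\emph{Self-bounding functions.} Let $N\ge0$ be a function of independent variables. Suppose there are functions $N_j$, not depending on the $j$th variable, with $0\le N-N_j\le1$ and $\sum_j(N-N_j)\le N$. Then $\ln\BE e^{\lambda N}\le(e^\lambda-1)\BE N$ for all real $\lambda$.

Let $\mc J=\{(i,k):i\in\mc Z,\ k\ge49\ell(k)\}$. Since $\ell(k)>1$, every $(i,k)\in\mc J$ has $k\ge49$, and hence $\ell(k)>7$. Also
\begin{equation}\label{eq:union}
\sum_{(i,k)\in\mc J}e^{-\ell(k)}\le\delta\sum_{k\ge49}(k+2)^{-2}\le\delta/50 .
\end{equation}
All expectations below are taken with the count vector and $\rho$ held fixed.

\subsection{Pooled Simulation Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $V=V_c^\pi$ and $\rho(s)=\sum_a\rho_{(s,a)}$. The Bellman equation and \eqref{eq:flow} give, respectively,
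\[
\sum_s\rho(s)V(s)=\ip{\rho}{c}+\gamma\sum_i\rho_iT_iV,\qquad
\sum_s\rho(s)V(s)=(1-\gamma)J_c(\pi)+\gamma\sum_i\rho_i\hat T_iV .
\]
Subtracting proves \eqref{eq:sim}. Its right side is at most $\gamma\beta E(\rho)$, so any $\Psi\ge E$ is valid.

Conversely, suppose $\Psi(\rho)<E(\rho)$ at $\rho=\hat\rho^\pi$. Let $f=\beta\,\mathrm{sign}\big(\sum_i\rho_i(T_i-\hat T_i)\big)$ and $c(s,a)=f(s)-\gamma T_{(s,a)}f$. Every policy has cost-to-go $f$, so Assumption~\ref{ass} holds. By \eqref{eq:sim}, $(1-\gamma)J_c(\pi)=\ip{\rho}{c}+\gamma\beta E(\rho)$. Choose $C$ to make the cost constraint in \eqref{eq:lp} tight at $\rho$. Then $\pi$ is accepted and $J_c(\pi)>C$.
\end{proof}

\subsection{Feasibility Guarantee with a Near-Optimal Penalty}

For each $i$, split the draws $X_{i,j}$ into two sequences according to the parity $b\in\{0,1\}$ of $j$. Let $\Pi_i^b$ be independent unit-rate Poisson processes, independent of the draws. Let $P_{i,k}^b(x)$ count the occurrences of $x$ among the first $\Pi_i^b(k/2)$ terms of sequence $(i,b)$. By Poisson thinning, $P^b_{i,k}(x)$ is Poisson with mean $kT_i(x)/2$, and the processes $k\mapsto P^b_{i,k}(x)$ are independent across $(i,b,x)$. Define vectors in $\BR^{\mc S}$ by
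\[
Y^+_{i,k}=P^0_{i,k}+P^1_{i,k}-kT_i,\qquad Y^-_{i,k}=P^0_{i,k}-P^1_{i,k}.
\]
For $\rho\ge0$ supported on $\mc K$, put $w_i=\rho_i/n_i$ and $F^\pm(\rho)=\BE\big\|\sum_{i\in\mc K}w_iY^\pm_{i,n_i}\big\|_1$.

\begin{lemma}[Uniform Concentration]\label{lem:conc}
With probability at least $1-8\delta/50$, for every count vector and every $\rho\ge0$ supported on $\mc K$,
\[
|E(\rho)-F^+(\rho)|\le5U(\rho),\qquad|D(\rho)-F^-(\rho)|\le5U(\rho).
\]
\end{lemma}

\begin{proof}
\emph{A scalar bound.} Fix $(i,k)\in\mc J$ and let $r_k=1.5\sqrt{k\ell(k)}$. Let $R$ be a sum, with arbitrary fixed signs, of independent centered Poisson variables whose parameters total $k$. For $0<\lambda<3$,
\[
\ln\BE e^{\lambda R}\le k(e^\lambda-1-\lambda)\le\frac{k\lambda^2}{2(1-\lambda/3)}.
\]
Take $\lambda=\sqrt{2\ell(k)/k}\le\sqrt2/7$. The right side is at most $1.08\ell(k)$, while $\lambda r_k\ge2.12\ell(k)$. Hence $\BE e^{\lambda(R-r_k)}\le e^{-\ell(k)}$. Using Markov's inequality and $z_+\le e^{\lambda z}/(e\lambda)$, we get
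\begin{equation}\label{eq:scalar}
\Pr(R>r_k)\le e^{-\ell(k)},\qquad\BE(R/r_k-1)_+\le e^{-\ell(k)}/10 .
\end{equation}

\emph{Coupling.} The $\ell_1$ distance from $Y^+_{i,k}$ to $\sum_{j\le k}e_{X_{i,j}}-kT_i$, and the one from $Y^-_{i,k}$ to $\sum_{j\le k}(-1)^je_{X_{i,j}}$, are both at most
\[
|\Pi_i^0(k/2)-k/2|+|\Pi_i^1(k/2)-k/2|+1 .
\]
Apply \eqref{eq:scalar} to the four choices of signs, and then \eqref{eq:union}. Outside an event of probability $4\delta/50$, this is at most $r_k+1\le1.6\sqrt{k\ell(k)}$ for all $(i,k)\in\mc J$. Then $E(\rho)$ and $D(\rho)$ are within $1.6U(\rho)$ of $\|\sum_iw_iY^+_{i,n_i}\|_1$ and $\|\sum_iw_iY^-_{i,n_i}\|_1$, respectively.

\emph{Uniformity.} Fix $Y\in\{Y^+,Y^-\}$, a sign $\sigma$ and a finite set $\mc J'\subset\mc J$. The vectors $W_x=(Y_{i,k}(x)/r_k)_{(i,k)\in\mc J'}$ are independent across $x$. Let
\[
Z=\sup_{a\ge0,\ \|a\|_1\le1}\ \sigma\sum_x\big(|\ip{a}{W_x}|-\BE|\ip{a}{W_x}|\big),\qquad\psi(z)=(z-1)_+ .
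\]
Symmetrization followed by contraction gives
\begin{align*}
\BE\psi(Z/2)&\le\BE\psi\Big(\sup_a\sum_x\epsilon_x|\ip{a}{W_x}|\Big)
\le\BE\psi\Big(\sup_a\sum_x\epsilon_x\ip{a}{W_x}\Big)\\
&\le\sum_{(i,k)\in\mc J'}\BE\psi\Big(\frac1{r_k}\sum_x\epsilon_xY_{i,k}(x)\Big)\le\frac{\delta}{500}.
\end{align*}
The third inequality holds because a linear function of $a$ is maximized at a vertex. The fourth is \eqref{eq:scalar}, applied conditionally on the signs, together with \eqref{eq:union}. Therefore $\Pr(Z>2.2)\le\delta/50$.

Let $\mc J'$ increase to $\mc J$, and take a union bound over the four choices of $(Y,\sigma)$. Given $n$ and $\rho\ne0$, set $a_{i,n_i}=w_ir_{n_i}/(1.5U(\rho))$ for $i\in\mc K$, and set all other coordinates to zero. Then $\|a\|_1=1$. So, outside an event of probability $4\delta/50$, the norm $\|\sum_iw_iY^\pm_{i,n_i}\|_1$ is within $3.3U(\rho)$ of $F^\pm(\rho)$ for all $n$ and $\rho$. Adding the coupling error proves the lemma.
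\end{proof}

The next lemma compares the two means. Its first inequality is classical \citep{buja}.

\begin{lemma}[Sums versus Differences]\label{lem:fourier}
Let $Y=\sum_iw_i(P_i-m_i)$ be a finite sum, where $w_i\ge0$ and the $P_i$ are independent Poisson variables with means $m_i$. Let $Y'$ be an independent copy. Put $m(y)=\sum_{i:w_i>y}m_i$ and $h=\int_0^\infty\min\{1,m(y)\}\,dy$. Then
\[
\BE|Y-Y'|\le\BE|Y+Y'|\le\min\Big\{2\,\BE|Y-Y'|,\ \BE|Y-Y'|+\frac{24}{\pi}h\Big\}.
\]
\end{lemma}

\begin{proof}
Since $\BE Y'=0$, Jensen's inequality gives $\BE|Y+Y'|\le2\BE|Y|\le2\BE|Y-Y'|$. Let $\varphi$ be the characteristic function of $Y$. From $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$ we obtain
\begin{equation}\label{eq:fourier}
\BE|Y+Y'|-\BE|Y-Y'|=\frac2\pi\int_0^\infty\frac{|\varphi|^2-\mathrm{Re}(\varphi^2)}{t^2}\,dt=\frac4\pi\int_0^\infty\frac{(\mathrm{Im}\,\varphi)^2}{t^2}\,dt\ \ge0 .
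\end{equation}
Here $|\mathrm{Im}\,\varphi(t)|=e^{-A}|\sin B|$, with $A=\sum_im_i(1-\cos tw_i)$ and $B=\sum_im_i(tw_i-\sin tw_i)\ge0$.

Let $\tau=\min\{y\ge0:m(y)\le1\}$, so that $h=\tau+\int_\tau^\infty m(y)\,dy$. Then
\[
\sum_{i:w_i>\tau}m_iw_i=\tau m(\tau)+\int_\tau^\infty m(y)\,dy\le h .
\]
We have $z-\sin z\le\frac z2(1-\cos z)$ on $[0,1]$, and $z-\sin z\le2z$ for all $z\ge0$. If $t\tau\le1$, splitting $B$ at $w_i=\tau$ gives $B\le t\tau A/2+2th$, so $e^{-A}B\le3th$. If $t\tau>1$, then $3th>1$. In both cases $|\mathrm{Im}\,\varphi(t)|\le\min\{1,3th\}$. The last integral in \eqref{eq:fourier} is therefore at most $6h$.
\end{proof}

For $I\subseteq\mc K$, let $N(I)$ be the number of distinct states among the draws $X_{i,j}$ with $i\in I$ and $j\le n_i$. Let $\ell_I=\sum_{i\in I}\ell_i$. For $\rho$ supported on $\mc K$, the level sets $I_y=\{i\in\mc K:w_i>y\}$ satisfy
\begin{equation}\label{eq:layer}
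\Gamma(\rho)=\int_0^\infty\big(N(I_y)+\ell_{I_y}\big)\,dy .
\end{equation}

\begin{lemma}[Observed Successors]\label{lem:distinct}
Let $\alpha=1-e^{-1}$. With probability at least $1-\delta/49$, for every count vector and every $I\subseteq\mc K$,
\[
\alpha^2\sum_x\min\Big\{1,\sum_{i\in I}n_iT_i(x)\Big\}\le\alpha\,\BE N(I)\le N(I)+\ell_I .
\]
\end{lemma}

\begin{proof}
State $x$ appears with probability at least $1-\exp(-\sum_{i\in I}n_iT_i(x))$, and $1-e^{-z}\ge\alpha\min\{1,z\}$. This gives the first inequality.

Deleting a draw lowers $N(I)$ by one if its value is unique, and otherwise leaves it unchanged. So $N(I)$ is self-bounding, and $\BE e^{-N(I)}\le e^{-\alpha\BE N(I)}$. For fixed $I$ and $(n_i)_{i\in I}$, the second inequality thus fails with probability at most $e^{-\ell_I}$. It is trivial for empty $I$. By \eqref{eq:union}, the sum of $e^{-\ell_I}$ over all nonempty $I$ and all $(n_i)_{i\in I}$ is at most
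\begin{equation}\label{eq:subsets}
\prod_{(i,k)\in\mc J}\big(1+e^{-\ell(k)}\big)-1\le e^{\delta/50}-1\le\delta/49 .
\end{equation}
A union bound completes the proof.
\end{proof}

Let $\mc E$ be the intersection of the events of Lemmas~\ref{lem:conc}, \ref{lem:distinct} and~\ref{lem:self}, the last of which is needed only for Theorem~\ref{thm:adaptive}. It fails with probability at most $8\delta/50+3\delta/49<\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
First let $\rho$ be supported on $\mc K$. For each $x$, apply Lemma~\ref{lem:fourier} with $m_i=n_iT_i(x)/2$, and sum over $x$. By Lemma~\ref{lem:distinct} and \eqref{eq:layer}, the values of $h$ sum to at most $\alpha^{-2}\Gamma(\rho)$. Since $24/(\pi\alpha^2)<20$,
\[
F^-\le F^+\le\min\{2F^-,\ F^-+20\Gamma\}.
\]
Lemma~\ref{lem:conc} now gives
\[
D-10U\le E\le\min\{2D+15U,\ D+20\Gamma+10U\}.
\]
Adding total mass $\rho_0$ outside $\mc K$ changes $E$ by at most $2\rho_0$. It leaves $D$ unchanged, increases $\Gamma$, and increases $15U$ by $15\rho_0/7\ge2\rho_0$. This proves \eqref{eq:sandwich} for all $\rho\ge0$.

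Part (a) follows from Lemma~\ref{lem:sim}. By the same lemma, a valid $\Psi$ satisfies $D\le E+15U\le\Psi+15U$, which gives (b). For (c), bounding each first absolute moment by a standard deviation gives
\[
F^-\le\sum_x\Big(\sum_{i\in\mc K}\rho_i^2T_i(x)/n_i\Big)^{1/2}\le\Big(|\mc S|\sum_{i\in\mc K}\rho_i^2/n_i\Big)^{1/2},
\]
where $F^-$ is evaluated at the restriction of $\rho$ to $\mc K$. Combine this with $\Phi\le2D+15U$ and $D\le F^-+5U$. The corollary follows because $\mc E$ covers all count vectors.
\end{proof}

\subsection{Feasibility Guarantee at Every Scale}

Write $\Delta_if=T_if-\hat T_if$ and $q_i(f)=\sum_{x,x'}T_i(x')\hat T_i(x)\big(f(x')-f(x)\big)^2$.

\begin{lemma}[Self-Normalized Bound]\label{lem:self}
With probability at least $1-2\delta/49$, for every count vector, every $\rho\ge0$ supported on $\mc K$ and every $f\in\BR^{\mc S}$,
\[
\Big|\sum_i\rho_i\Delta_if\Big|\le\frac52\Big(\Gamma(\rho)\sum_i\rho_iq_i(f)\Big)^{1/2}.
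\]
\end{lemma}

\begin{proof}
Fix a nonempty $I$ and counts $(n_i)_{i\in I}$ with $(i,n_i)\in\mc J$. Let $X'_{i,j}$ be an independent copy of the corresponding draws, with $N'(I)$ distinct values. As $f$ varies, the vectors $v=(f(X'_{i,j})-f(X_{i,j}))_{i\in I,\,j\le n_i}$ form a subspace $\mc V$ of dimension $d\le N(I)+N'(I)$. Let $P$ be the orthogonal projection onto $\mc V$, and let
\[
M=\sup_{v\in\mc V}\sum_{i,j}(v_{i,j}-v_{i,j}^2).
\]
Exchanging $X_{i,j}$ with $X'_{i,j}$ preserves the joint law and $d$, and changes the sign of $v_{i,j}$. After exchanges governed by fair signs $\epsilon$, the variable $M$ becomes $\sup_{v\in\mc V}(\ip{\epsilon}{v}-\|v\|_2^2)=\|P\epsilon\|_2^2/4$. For a standard Gaussian vector $g$,
\[
\BE_\epsilon e^{\|P\epsilon\|_2^2/4}=\BE_g\BE_\epsilon e^{\ip{Pg}{\epsilon}/\sqrt2}\le\BE_ge^{\|Pg\|_2^2/4}=2^{d/2}.
\]
Thus $\BE[2^{-d/2}e^M]\le1$, and so $\BE\exp\big(M-\frac{\ln2}2(N(I)+N'(I))\big)\le1$.

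Apply Jensen's inequality over $X'$, and then Markov's inequality. With probability at least $1-e^{-\ell_I}$,
\[
\sup_f\sum_{i\in I}n_i\big(\Delta_if-q_i(f)\big)\le\frac{\ln2}2\big(N(I)+\BE N(I)\big)+\ell_I .
\]
By \eqref{eq:subsets}, this holds for all $I$ and all counts outside an event of probability $\delta/49$. On the event of Lemma~\ref{lem:distinct}, the right side is at most $\frac{25}{16}(N(I)+\ell_I)$, because $1+\ln2/(2\alpha)<25/16$.

Take $I=I_y$ and integrate over $y$. By \eqref{eq:layer}, for all $f$,
\[
\sum_i\rho_i\Delta_if\le\sum_i\rho_iq_i(f)+\tfrac{25}{16}\Gamma(\rho).
\]
Replacing $f$ by $\lambda f$ gives a quadratic in $\lambda\in\BR$ that is never negative. Its discriminant is at most zero, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Dividing $c$ by $\beta$, we may assume $\beta=1$. Then $V=V_c^\pi$ takes values in $[0,1]$. Let $\rho_0=\sum_{i\notin\mc K}\rho_i$, $G=\Gamma(\rho)-\rho_0$ and $Q=\sum_{i\in\mc K}\rho_iq_i(V)$. We first bound $Q$.

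Apply $z^2\ge v^2+2v(z-v)$ with $z=\gamma T_{(s,a)}V$ and $v=V(s)$, and average over $\rho$. The Bellman equation, with $c\ge0$ and $V\le1$, gives
\[
\gamma^2\sum_i\rho_i(T_iV)^2\ge\sum_s\rho(s)V(s)^2-2\ip{\rho}{c}.
\]
By \eqref{eq:flow}, $\gamma^2\sum_i\rho_i\hat T_i(V^2)\le\sum_s\rho(s)V(s)^2$. Each difference $\hat T_i(V^2)-(T_iV)^2$ is at least $-1$, so
\begin{equation}\label{eq:var}
\sum_{i\in\mc K}\rho_i\big(\hat T_i(V^2)-(T_iV)^2\big)\le2\ip{\rho}{c}/\gamma^2+\rho_0 .
\end{equation}
Expanding the square in $q_i$ gives the identity
\[
q_i(V)=2\big(\hat T_i(V^2)-(T_iV)^2\big)+\Delta_i(V^2)+2(T_iV)\Delta_iV .
\]
Sum it over $\mc K$ with weights $\rho_i$. The first term is bounded by \eqref{eq:var}. The second contributes at most $5\sqrt{GQ}$, by Lemma~\ref{lem:self} and $q_i(V^2)\le4q_i(V)$. The third contributes at most $5\sqrt{GQ}$, by Lemma~\ref{lem:self} with weights $\rho_iT_iV\le\rho_i$ and the monotonicity of $\Gamma$. Hence $Q\le4\ip{\rho}{c}/\gamma^2+2\rho_0+10\sqrt{GQ}$, which implies
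\[
\sqrt Q\le\tfrac2\gamma\sqrt{\ip{\rho}{c}}+\sqrt{2\rho_0}+10\sqrt G .
\]
Apply Lemma~\ref{lem:self} once more, and use $\frac52\sqrt{2G\rho_0}\le\frac{25}8G+\rho_0$:
\[
\Big|\sum_i\rho_i\Delta_iV\Big|\le\tfrac52\sqrt{GQ}+\rho_0\le\tfrac5\gamma\sqrt{G\ip{\rho}{c}}+29G+2\rho_0 .
\]
With \eqref{eq:sim}, this proves \eqref{eq:bern}. The last claim follows from $5\sqrt{\beta\Gamma\ip{\rho}{c}}\le\ip{\rho}{c}/\kappa+7\kappa\beta\Gamma$.
\end{proof}

\subsection{Necessity of Pooling}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We write $\hat\rho^{\pi^\circ}$ as an average of the learned occupancies of infeasible policies. Let $\nu=n/(Hm)$ and $\varepsilon=2^{-22}\sqrt{H^3m/n}=2^{-22}H/\sqrt\nu$. Let $n_{gx}$ count the observed transitions from gate $g$ to leaf $x$. It has mean $\nu$. By Chernoff's bound, all these counts lie in $[\nu/2,2\nu]$ except with probability $2m^2e^{-\nu/8}$.

\emph{Crossed blocks.} Partition the gates into ordered pairs $(g,g')$ and the leaves into ordered pairs $(x,x')$. Call the block $(g,g';x,x')$ \emph{crossed} if
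\[
n_{gx'}-n_{gx}\ge\sqrt\nu/2\quad\text{and}\quad n_{g'x}-n_{g'x'}\ge\sqrt\nu/2 .
\]
Condition on all the totals $n_{gx}+n_{gx'}$, and suppose that each is at least $\nu$. The differences are then independent sums of at least $\nu$ fair signs. By the Paley--Zygmund inequality and symmetry, each is at least $\sqrt\nu/2$ with probability at least $3/32$. So blocks are crossed independently, each with probability at least $1/128$. By Chernoff's bound, every pair of gates has at least $m/512$ crossed blocks, except with probability $me^{-m/2048}$.

For large $K_0$, the two failure probabilities sum to at most $\delta$. From now on, assume that neither failure occurs and that $\mc E$ holds.

\emph{Part (a).} Under any policy, each leaf has true occupancy $p=\gamma^2/((1+\gamma)m)\ge1/(6m)$. Under a policy that always chooses gate $g$, leaf $x$ has learned occupancy $p_{gx}=a_gn_{gx}$, where
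\[
a_g=\frac{\gamma^2}{m\nu+\gamma\sum_xn_{gx}}\in\Big[\frac1{12m\nu},\frac1{m\nu}\Big].
\]
Thus $1/(24m)\le p_{gx}\le2/m$. On each crossed block set $\theta_{gx}=\theta_{g'x'}=1$ and $\theta_{gx'}=\theta_{g'x}=-1$. Set $\theta=0$ elsewhere. Let $\pi_g$ choose gate $g$, and take the costly action at leaf $x$ with probability
\[
\frac12+\frac{\theta_{gx}}{48m\,p_{gx}}\in[0,1].
\]
The two actions at $x$ then have learned occupancies $p_{gx}/2\pm\theta_{gx}/(48m)$. Since $\sum_g\theta_{gx}=0$ for every $x$,
\begin{equation}\label{eq:hull}
\hat\rho^{\pi^\circ}=\frac1m\sum_g\hat\rho^{\pi_g}.
\end{equation}
Each crossed block containing $g$ contributes at least $a_g^{-1}(\sqrt\nu/2)/(2\nu)^2\ge m/(8\sqrt\nu)$ to $\sum_x\theta_{gx}/p_{gx}$. Therefore, for every $g$,
\begin{equation}\label{eq:gap}
J_c(\pi_g)-J_c(\pi^\circ)=\frac{Hp}{48m}\sum_x\frac{\theta_{gx}}{p_{gx}}\ge\frac{H}{288m^2}\cdot\frac m{512}\cdot\frac m{8\sqrt\nu}\ge2\varepsilon .
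\end{equation}
If $C\le J_c(\pi^\circ)+\varepsilon$, every $\pi_g$ is infeasible. By \eqref{eq:hull}, a linear inequality satisfied by $\hat\rho^{\pi^\circ}$ is satisfied by some $\hat\rho^{\pi_g}$.

\emph{Part (b).} All pairs are known, and each has learned occupancy at most $1/m$ under $\pi^\circ$. At most $2m$ states occur as successors, so $\Gamma(\hat\rho^{\pi^\circ})\le(2+\ell)/n\le2\ell/n$. Let $\eta=73\sqrt{H^3\ell/n}$. With $\kappa=\sqrt{n/(H\ell)}\ge1$,
\[
\hat J_c(\pi^\circ)/\kappa+H^2(7\kappa+29)\,\Gamma(\hat\rho^{\pi^\circ})\le\eta .
\]
By \eqref{eq:bern}, the left side also bounds $|J_c(\pi^\circ)-\hat J_c(\pi^\circ)|$. Hence $H$ times the left side of \eqref{eq:kappa} is at most $\hat J_c(\pi^\circ)+\eta\le J_c(\pi^\circ)+2\eta\le C$.

\emph{Part (c).} For large $K_0$ we have $\eta\le\varepsilon$. By \eqref{eq:hull}, some $g$ has $\hat J_c(\pi_g)\le\hat J_c(\pi^\circ)\le J_c(\pi^\circ)+\varepsilon$. Then \eqref{eq:gap} gives $J_c(\pi_g)-\hat J_c(\pi_g)\ge\varepsilon$. Finally, $\Gamma(\hat\rho^{\pi_g})\le(2m+\ell)/n\le3m/n$, so $\varepsilon\ge2^{-23}\sqrt{H^3\Gamma(\hat\rho^{\pi_g})}$.
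\end{proof}

\end{document}
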